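\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\trans}{^{\mathrm T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}

\title{When the Projected Wasserstein Test\\ is a Test of Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what the projected Wasserstein two-sample statistic measures when the dimension $d$ grows with the sample size $n$. For one-dimensional projections and standard Gaussian samples, it is \emph{exactly equal} to the distance between the two sample means, with probability tending to one, if and only if $d\log n/n\to\infty$. Whenever $n,d\to\infty$, at any relative speed, the two statistics differ by $o_P(n^{-1/2})$. This gives a normal null limit and shows that projection dimension $k=1$ is asymptotically optimal against mean shifts. The same phenomenon hurts against covariance shifts. For $n\le d=o(n^2)$, the test with $k=1$ needs a covariance spike of order $d/n$, whereas every fixed $k\ge2$ detects a spike of the optimal order $\sqrt{d/n}$, even when the spike has rank one.
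\end{abstract}

\section{Introduction}
A two-sample test receives samples $x^n=\{x_i\}_{i=1}^n$ and $y^n=\{y_i\}_{i=1}^n$ from unknown distributions $\mu$ and $\nu$ on $\R^d$, and chooses between $H_0:\mu=\nu$ and $H_1:\mu\ne\nu$. The simplest statistic for this task is the distance $\|\bar x-\bar y\|$ between the sample means. Non-parametric statistics are meant to see differences that the means miss.

Wang, Gao and Xie~\cite{WGX} proposed such a statistic for high-dimensional data. They project both samples onto a $k$-dimensional subspace, compute the $1$-Wasserstein distance there, and maximize over the subspace. They read the maximizer as a description of how the distributions differ. They evaluate the test on mean-shifted and covariance-shifted Gaussians with $d$ comparable to $n$, and leave the best choice of $k$ open.

Their use of the $1$-Wasserstein distance has a particular consequence. On the line, this distance equals the difference of the means as soon as one sample stochastically dominates the other. In high dimensions, noise alone creates a large shift in the direction $\bar x-\bar y$. We therefore ask: \emph{does the optimal projection find anything besides the difference of the sample means?} Our contributions are the following.
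\begin{itemize}
\item For $k=1$ and Gaussian data, we find the threshold above which it finds nothing else. Under $H_0$ the threshold is $d\asymp n/\log n$. Above it, the non-convex maximization is solved exactly by the direction $\bar x-\bar y$.
\item Below the threshold, the two statistics still agree beyond the order of their fluctuations, provided that $d\to\infty$. This yields a central limit theorem with no condition relating $d$ to $n$.
\item We determine how to choose $k$ for the two Gaussian alternatives of \cite{WGX}. Against mean shifts, $k=1$ has the best limiting power of any invariant test. Against covariance shifts with $n\ll d\ll n^2$, it loses a factor $\sqrt{d/n}$, and $k=2$ is rate-optimal.
\end{itemize}

\subsection{Related Work}
The statistic is an instance of the projection robust Wasserstein distance~\cite{PC}, called max-sliced when $k=1$~\cite{Desh}. The finite-sample bound of \cite{WGX} was sharpened in \cite{Boe}; see also \cite{NWR} and the recent uniform estimates of \cite{BM}. These results give the size of the empirical distance up to constant or logarithmic factors. The closest work to ours is that of Montanari and Zhou~\cite{MZ}. When $n/d$ converges to a positive constant, they find the exact limiting $2$-Wasserstein radius of the set of one-dimensional projections of a Gaussian sample, with or without labels. This is a statement about the leading order. The behavior of a test is decided by fluctuations that are smaller by a factor $\sqrt d$.

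Limit laws for max-sliced distances are known for fixed $d$~\cite{XH,GKRS}. For growing $d$, Hu and Lin calibrate related tests by the bootstrap~\cite{HL1} or by sample splitting~\cite{HL2}. To our knowledge, no limit law for the unmodified statistic was known in growing dimension.

The high-dimensional test based on $\|\bar x-\bar y\|$ is analyzed in \cite{BS}. Kernel and energy tests are known to behave asymptotically like tests of low-order moments~\cite{Ram,ZS}. Those results expand a smooth kernel, which is not possible for a supremum over directions and Lipschitz functions. An exact coincidence similar in spirit to ours is the agreement of the support vector machine with least squares when $d\gtrsim n\log n$~\cite{HMX}. Our threshold lies below $n$.

\section{Problem Setup}
The two samples are independent and i.i.d., with empirical distributions $\hat\mu_n$ and $\hat\nu_n$. We write $W$ for the $1$-Wasserstein distance with Euclidean cost, and $\|\cdot\|$ for the Euclidean and operator norms.

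\begin{definition}[Projected Wasserstein Test~\cite{WGX}]
For $1\le k\le d$, let
\[
T_k=\max_{A\in\R^{d\times k}:\ A\trans A=I_k}W\big(A\trans\#\hat\mu_n,\ A\trans\#\hat\nu_n\big),
\]
where $\#$ is the push-forward. The test rejects $H_0$ when $T_k$ exceeds a threshold $\gamma_k$.
\end{definition}

Throughout, we set
\[
\Delta=\bar x-\bar y,\qquad M=\|\Delta\|,\qquad \theta_*=\Delta/M .
\]
Orthogonal projections are $1$-Lipschitz, so Kantorovich duality gives $T_k\ge T_1\ge M$. Let $X\in\R^{2n\times d}$ have rows $x_1,\dots,x_n,y_1,\dots,y_n$. Let $\widetilde X$ be the matrix of residuals, with rows $x_i-\bar x$ and $y_i-\bar y$.

Limits are taken as $n\to\infty$, and $d$, $\mu$, $\nu$ may depend on $n$. ``With high probability'' means with probability tending to one. The standard normal distribution function and density are $\Phi$ and $\phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\section{Reduction to the Difference of Means}
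We begin with a deterministic condition for the identity $T_1=M$. We then find its threshold for Gaussian data, and finally treat dimensions below the threshold. All proofs are in Appendix~\ref{app}.

\begin{proposition}[Deterministic criterion]\label{prop:det}
There is a universal constant $c>0$ such that $T_1=M$ for every data set satisfying
\[
M>0,\qquad \|\widetilde X\|^2\le(1+c)\frac{nM^2}{2},\qquad \|\widetilde X\theta_*\|_\infty\le cM .
\]
\end{proposition}

\begin{example}[Uniform Distribution on a Cube]
Suppose that $\mu=\nu$ has i.i.d. coordinates with a fixed sub-Gaussian law, as in the first experiment of \cite{WGX}. Normalize this law to have mean $0$ and variance $1$, and let $d/(n\log n)\to\infty$. Then $nM^2/2=d(1+o_P(1))$, and $\|\widetilde X\|\le\|X\|\le\sqrt d+O_P(\sqrt n)$ by \cite[Theorem~4.6.1]{Ver}. Each entry of $\widetilde X\Delta$ is a sum of $d$ independent centered variables of sub-exponential norm $O(n^{-1/2})$. Bernstein's inequality gives $\|\widetilde X\Delta\|_\infty=O_P(\sqrt{d\log n/n})=o_P(M^2)$. Hence $T_1=M$ with high probability.
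\end{example}

In Proposition~\ref{prop:det}, the projections of the two samples onto $\theta_*$ are well separated. For Gaussian data, the identity persists even when they overlap almost completely.

\begin{assumption}\label{ass}
\begin{enumerate}
\item[(I)] $\mu=\N(0,\Sigma)$ and $\nu=\N(\xi,\Sigma)$, with $\|\Sigma\|\le1$.
\item[(II)] $\Sigma\succeq c_0I_d$ for a fixed $c_0>0$.
\end{enumerate}
\end{assumption}

The bound on $\|\Sigma\|$ only fixes the scale. Put
\[
\delta^2=\E M^2=\|\xi\|^2+\frac{2\tr\Sigma}{n}.
\]

\begin{theorem}[Exact reduction]\label{thm:exact}
Let Assumption~\ref{ass}(I) hold.
\begin{enumerate}
\item If $\delta^2\log n\to\infty$, then $\Prob(T_1=M)\to1$.
\item Let Assumption~\ref{ass}(II) hold as well. If $\delta^2\log n$ is bounded, then $\limsup\Prob(T_1=M)<1$. If $\delta^2\log n\to0$, then $\Prob(T_1=M)\to0$.
\end{enumerate}
In particular, under Assumption~\ref{ass} and $H_0$, we have $\Prob(T_1=M)\to1$ if and only if $d\log n/n\to\infty$.
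\end{theorem}

The threshold comes from the extremes. Along $\theta_*$ the samples are shifted by $M$, while their largest points fluctuate by $1/\sqrt{\log n}$. The main work is to exclude every other direction. Tilting $\theta_*$ can reverse the order of some matched pairs, and a bound using only the length of the resulting displacement cannot tell whether this pays. We use the additional fact that both lists of order statistics must remain sorted. This forces a loss at every boundary between reversed and unreversed pairs. Above the threshold, that loss exceeds any gain from sampling noise.

Below the threshold the identity fails, but by too little to affect the test.

\begin{theorem}[Null distribution]\label{thm:clt}
Let Assumption~\ref{ass} hold with $\xi=0$. If $n\to\infty$ and $d\to\infty$, then
\[
\sqrt n\,(T_1-M)\xrightarrow{\ \Prob\ }0
\qquad\text{and}\qquad
\frac{\frac n2T_1^2-\tr\Sigma}{\sqrt{2\tr(\Sigma^2)}}\Longrightarrow\N(0,1).
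\]
\end{theorem}

\begin{remark}
The condition $d\to\infty$ cannot be dropped. For $d=1$, the variable $\sqrt n(T_1-M)$ converges to a multiple of $\int|\mathbb B\circ\Phi|-|\int\mathbb B\circ\Phi|$, where $\mathbb B$ is a Brownian bridge. Thus a single fixed direction already has a non-linear contribution of order $n^{-1/2}$. Theorem~\ref{thm:clt} says that maximizing over many directions removes this contribution.
\end{remark}

\section{Choice of the Projection Dimension}
We now analyze the two families of alternatives simulated in \cite{WGX}. Fix $\alpha\in(0,1)$, and let $\gamma_k$ be the $(1-\alpha)$-quantile of $T_k$ under $\mu=\nu=\N(0,I_d)$. Call a test \emph{invariant} if it is unchanged when one Euclidean isometry is applied to all $2n$ observations. The projected Wasserstein tests are invariant for every $k$. So is the Gaussian-kernel maximum mean discrepancy test with the median bandwidth.

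\subsection{Mean-shifted Gaussians}
\begin{corollary}\label{cor:mean}
Let $\mu=\N(0,I_d)$ and $\nu=\N(\xi,I_d)$, with $n,d\to\infty$ and $n\|\xi\|^2/\sqrt d\to s\in[0,\infty)$. Then
\[
\Prob(T_1>\gamma_1)\to\Phi\Big(\frac{s}{2\sqrt2}-z_\alpha\Big).
\]
No sequence of invariant tests of level $\alpha$ has larger limiting power.
\end{corollary}

Thus the search over directions and Lipschitz functions costs no power against a mean shift, and a larger $k$ cannot help.

\subsection{Covariance-shifted Gaussians}
Let $\mu=\N(0,I_d)$ and $\nu=\N(0,I_d+\lambda\Pi)$, where $\lambda\ge0$ and $\Pi$ is an orthogonal projector of fixed rank $r\ge1$. The experiment in \cite{WGX} has $r=2$ and $\lambda=3$.

\begin{theorem}[Detection of a spike]\label{thm:spike}
Suppose that $n\le d=o(n^2)$. There is a universal constant $c>0$ for which the following hold.
\begin{enumerate}
\item If $\lambda\le c\,d/n$, then $\Prob(T_1=M)\to1$ and $\Prob(T_1>\gamma_1)\to\alpha$. If $\lambda\ge200\,d/n$, then $\Prob(T_1>\gamma_1)\to1$.
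\item For fixed $k\ge2$, if $\lambda\ge40(k+1)^2\sqrt{d/n}$, then $\Prob(T_k>\gamma_k)\to1$.
\item If $\lambda=o(\sqrt{d/n})$, every invariant test of level $\alpha$ has power at most $\alpha+o(1)$.
\end{enumerate}
\end{theorem}

When $r=1$, the population distance is $\sqrt{2/\pi}\,(\sqrt{1+\lambda}-1)$ for every $k$. A second projection direction therefore adds no signal. Nevertheless, for $\sqrt{d/n}\ll\lambda\ll d/n$, it raises the limiting power from $\alpha$ to $1$. With $k=1$, the only available direction is taken by $\theta_*$, which is asymptotically orthogonal to the spike. In this range the optimal projection also misrepresents how the distributions differ.

\begin{remark}
The exact reduction does not extend to $k\ge2$. In the same range of $d$, the proof of Theorem~\ref{thm:spike} shows that $T_k=\sqrt{(k+1)d/n}+O_P(1)$ under $H_0$. Hence $T_k/M\to\sqrt{(k+1)/2}$ in probability when $d/n\to\infty$.
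\end{remark}

\section{Conclusion}
For high-dimensional Gaussian data, the projected Wasserstein test with $k=1$ is a test of means. Under $H_0$ this holds exactly when $d\gg n/\log n$, and asymptotically as soon as $d\to\infty$. One consequence is that the best $k$ can exceed the dimension in which the distributions differ. Our results assume equal sample sizes and concern the global maximum defining $T_k$. We have not determined the sharp threshold for non-Gaussian data or the null distribution for $k\ge2$.

\appendices
\section{Proof of Technical Results}\label{app}
Write $u\in\R^{2n}$ as $(u^x,u^y)$, and let $u^\uparrow$ be obtained by sorting each half increasingly. The map $u\mapsto u^\uparrow$ is $1$-Lipschitz for both $\|\cdot\|$ and $\|\cdot\|_\infty$. Define
\[
F(u)=\frac1n\sum_{i=1}^n\big|u^{\uparrow x}_i-u^{\uparrow y}_i\big|,
\qquad\text{so that}\qquad T_1=\max_{\|\theta\|=1}F(X\theta).
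\]
Let $\sigma=(\mathbf 1_n,-\mathbf 1_n)$. Let $V$ be the subspace of vectors whose two halves each sum to zero, and let $P$ be the orthogonal projector onto $V$. For a unit vector $\theta$, put $a=\inp{\theta}{\theta_*}$ and $b=\|\theta-a\theta_*\|$. Since $F$ is even, we may restrict to $a\ge0$. Adding a constant to all entries does not change $F$, so
\begin{equation}\label{eq:decomp}
F(X\theta)=F\big(aM\sigma/2+\widetilde X\theta\big).
\end{equation}

Set $q_i=\Phi^{-1}(i/(n+1))$, $\bar q=(q,q)\in\R^{2n}$, and $\ell_m=\sqrt{\log(2n/m)}$. Let $[u]_m$ be the root mean square of the $2m$ entries of $u$ that are largest in absolute value. Then $[u]_m\le\min\{\|u\|_\infty,\|u\|/\sqrt{2m}\}$. We use the standard consequence of Mills' ratio
\begin{equation}\label{eq:mills}
\phi(\Phi^{-1}(t))\ge c\,t\sqrt{\log(2/t)},\qquad 0<t\le3/4 .
\end{equation}
Finally, $Z\in\R^{2n\times d}$ and $h,h_0\in\R^{2n}$ have independent standard normal entries.

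\subsection{The Cost of Reversing Matched Pairs}
\begin{lemma}\label{lem:det}
There is a universal constant $C_0\ge1$ with the following property. Let $a,b\ge0$ with $a^2+b^2=1$, let $0\le\eta\le1/2$, and let $0\le\varrho\le\ell_1/C_0$. Let $p,e\in V$ with $\|e\|^2\le(1+\eta)b^2n/2$, and put $\varepsilon=p^\uparrow-\varrho\bar q$. If $F(a\sigma/2+p+e)>1$, then some integer $1\le m\le n/2$ satisfies
\begin{equation}\label{eq:det}
\min\{1,\ell_m/\varrho\}\le C_0\big(\eta+[\varepsilon]_m\big)
\qquad\text{and}\qquad
nb^2\le16m\big(1+2[\varepsilon]_m\big).
\end{equation}
Here $\ell_m/0=\infty$.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: An upper bound on the loss.}
Let $u=a\sigma/2+p+e$ and $f=u^\uparrow-p^\uparrow$. Since $e\perp\sigma$,
\[
\|f\|^2\le\|u-p\|^2\le(1+\eta b^2)n/2 .
\]
Let $s_i\in\{\pm1\}$ be the sign of $u^{\uparrow x}_i-u^{\uparrow y}_i$, with $s_i=1$ at zero. Let $I$ be the set of ranks with the less frequent sign, and let $m=|I|\le n/2$. Define
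\[
v=f-\tfrac12(s,-s),\qquad S=\|v\|^2,\qquad D_i=p^{\uparrow x}_i-p^{\uparrow y}_i,\qquad E=\sum_{i\in I}|D_i| .
\]
As $D_i=\varepsilon^x_i-\varepsilon^y_i$, we have $E\le2m[\varepsilon]_m$. As $\sum_iD_i=0$, we have $\sum_is_iD_i\le2E$. Expanding $S$ gives $\sum_is_i(f^x_i-f^y_i)=\|f\|^2+n/2-S$. Therefore
\begin{equation}\label{eq:one}
n<nF(u)\le2E+n+\eta b^2n/2-S .
\end{equation}
The differences $u^{\uparrow x}_i-u^{\uparrow y}_i=D_i+s_i+v^x_i-v^y_i$ sum to $an$, so also
\[
n<nF(u)\le an+2\sum_{i\in I}|D_i+s_i+v^x_i-v^y_i|\le an+2E+2m+2\sqrt{2mS}.
\]
This forces $m\ge1$, and it gives $nb^2/2\le n(1-a)\le2E+4m+S$. Substituting into \eqref{eq:one} and using $\eta\le1/2$, we obtain
\begin{equation}\label{eq:S}
S\le6E+8\eta m,\qquad nb^2\le16(E+m).
\end{equation}
The second inequality in \eqref{eq:det} follows.

\emph{Step 2: Nearby ranks with opposite signs.}
Consider the ranks $m/4<i<n+1-m/4$. At most $m/2$ ranks are excluded, so each sign occurs at least $\lceil m/2\rceil$ times among them. By \eqref{eq:mills}, consecutive ranks in this window satisfy $q_{i+1}-q_i\le C_1/(m\ell_m)$, where $C_1\ge1$ is universal. Take $C_0=1792\,C_1$ and
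\[
t=\min\Big\{\lceil m/2\rceil,\ \Big\lfloor\frac{m\ell_m}{4C_1\varrho}\Big\rfloor\Big\}.
\]
The function $m\mapsto m\ell_m$ increases on $[1,n/2]$, so the argument of the floor is at least $1$. Hence
\begin{equation}\label{eq:t}
t\ge\frac{m}{8C_1}\min\{1,\ell_m/\varrho\}.
\end{equation}
List the ranks of the window in order. Repeat the following $t$ times: delete two ranks of opposite signs that are adjacent in the remaining list. This produces $t$ disjoint pairs $i<j$ with $s_i\ne s_j$ and $j-i\le2t-1$. In particular, $\varrho(q_j-q_i)\le1/2$ for each pair.

\emph{Step 3: A lower bound on the loss.}
We have $u^\uparrow=\varrho\bar q+\frac12(s,-s)+(v+\varepsilon)$. Take one of the pairs. If $s_i=1$, the inequality $u_j^{\uparrow x}\ge u_i^{\uparrow x}$ gives $(v+\varepsilon)^x_j-(v+\varepsilon)^x_i\ge1/2$. If $s_i=-1$, the same holds in the $y$-half. Each pair thus supplies two entries of $v+\varepsilon$ whose squares sum to at least $1/8$. Since $t\le m$, \eqref{eq:S} yields
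\[
t/8\le2S+4m[\varepsilon]_m^2\le m\big(16\eta+24[\varepsilon]_m+4[\varepsilon]_m^2\big).
\]
If $[\varepsilon]_m\le1$, this and \eqref{eq:t} prove the first inequality in \eqref{eq:det}. Otherwise that inequality is trivial.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:det}]
Take $c=1/(3C_0)$ and suppose that $F(X\theta)>M$. By \eqref{eq:decomp}, Lemma~\ref{lem:det} applies with $p=a\widetilde X\theta_*/M$, $e=\widetilde X(\theta-a\theta_*)/M$, $\eta=c$ and $\varrho=0$. It gives $1\le2C_0c$, a contradiction.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:exact}}
The first lemma is a form of Gordon's escape argument~\cite{Gor88}.

\begin{lemma}\label{lem:gordon}
Let $G:E_1\to E_2$ be a standard Gaussian linear map between Euclidean spaces. Let $\zeta\in E_1$ and $\zeta'\in E_2$ be independent standard Gaussian vectors. For every $\sigma$-compact set $K\subset E_1\times E_2$,
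\[
\Prob\big(\exists(w,v)\in K:\ Gw=v\big)\le2\,\Prob\big(\exists(w,v)\in K:\ \big\|v-\|w\|\zeta'\big\|\le\inp{\zeta}{w}\big).
\]
\end{lemma}

\begin{IEEEproof}
Gordon's comparison theorem~\cite{Gor85} states the following. Let $A_{ij}$ and $B_{ij}$ be finite centered Gaussian arrays with equal variances. Suppose that $\E A_{ij}A_{i'j'}-\E B_{ij}B_{i'j'}$ is nonpositive for $i=i'$ and nonnegative for $i\ne i'$. Then, for any constants $c_{ij}$, the variable $\min_i\max_j(A_{ij}+c_{ij})$ stochastically dominates $\min_i\max_j(B_{ij}+c_{ij})$. By approximation, this extends to continuous processes on compact index sets.

We may assume that $K$ is compact. Take $i=(w,v)\in K$, let $j=u$ range over the unit sphere of $E_2$, and set
\[
A_{ij}=\inp{u}{Gw}+\|w\|z,\qquad B_{ij}=\|w\|\inp{u}{\zeta'}-\inp{\zeta}{w},\qquad c_{ij}=-\inp uv,
\]
with an independent $z\sim\N(0,1)$. The difference of covariances is $(\|w\|\|w'\|-\inp{w}{w'})(1-\inp{u}{u'})$. It is nonnegative and vanishes for $w=w'$, so the theorem applies. If $Gw=v$ for some $(w,v)\in K$ and $z\le0$, the first min-max is at most $0$. The second is at most $0$ exactly on the event on the right side of the claim.
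\end{IEEEproof}

\begin{lemma}\label{lem:quant}
We have $\|(Ph_0)^\uparrow-\bar q\|_\infty=O_P(1/\sqrt{\log n})$ and
\[
\sup_{t\in[0,2\pi]}\big\|\big(P(h_0\cos t+h\sin t)\big)^\uparrow-\bar q\big\|=O_P(n^{1/4}).
\]
\end{lemma}

\begin{IEEEproof}
Represent the order statistics of one half of $h_0$ as $\Phi^{-1}(U_i)$. Here $U_i=\Gamma_i/\Gamma_{n+1}$, and the $\Gamma_i$ are partial sums of i.i.d. standard exponential variables. By the law of the iterated logarithm, $K=\sup_ii^{1/4}|\log(\Gamma_i/i)|$ is almost surely finite. Thus
\[
\big|\log U_i-\log(i/(n+1))\big|\le2Ki^{-1/4}.
\]
Let $i\le(n+1)/2$, with $n$ large in terms of $K$. Every $t$ between $U_i$ and $i/(n+1)$ then satisfies $t\le3/4$ and $\log(2/t)\ge c_K\ell_i^2$. By \eqref{eq:mills} and the mean value theorem in the variable $\log t$,
\[
|\Phi^{-1}(U_i)-q_i|\le C_K\,i^{-1/4}/\ell_i .
\]
The upper ranks are symmetric, and centering changes each entry by $O_P(n^{-1/2})$. Since $i^{1/4}\ell_i\ge c\sqrt{\log n}$, the first claim follows. Summing squares proves the second claim for each fixed $t$.

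For fixed $t$, the norm in the second claim is therefore a $1$-Lipschitz function of a standard Gaussian vector with median $O(n^{1/4})$. Gaussian concentration and a union bound control it at $n$ equally spaced values of $t$. Between these values it changes by at most $2\pi(\|h_0\|+\|h\|)/n=o_P(1)$.
\end{IEEEproof}

The next statement allows a perturbation $\Xi$, which we need for Theorem~\ref{thm:spike}. Put $c_1=1/(12C_0)$.

\begin{lemma}\label{lem:main}
Suppose that $\widetilde X=PZ\Sigma^{1/2}+\Xi$, where $\|\Sigma\|\le1$, the columns of $\Xi$ lie in $V$, and $(\Delta,\Xi)$ is independent of $PZ$. Assume that $M\sqrt{\log n}\to\infty$ in probability, that $\|\Xi\theta_*\|=O_P(M)$, and that $\|\Xi\theta_*\|_\infty=o_P(M)$. Assume also that, with high probability,
\begin{equation}\label{eq:budget}
\sqrt{2/n}\,\big(\sqrt{\tr\Sigma}+\|\Xi\|\big)\le M\big(1+c_1\min\{1,M\}\big).
\end{equation}
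Then $\Prob(T_1=M)\to1$.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: Remove the random matrix.}
Condition on $(\Delta,\Xi)$. Choose a unit vector $\omega_*$ with $\Sigma^{1/2}\theta_*=\|\Sigma^{1/2}\theta_*\|\omega_*$. For a unit vector $\theta$ with $a\ge0$, write
\[
\Sigma^{1/2}\theta=\rho_0\omega_*+w,\qquad w\perp\omega_*,\qquad \rho_1=\|w\|,\qquad\rho=(\rho_0^2+\rho_1^2)^{1/2}\le1 .
\]
The vector $\Sigma^{1/2}\theta$ is within distance $b$ of a nonnegative multiple of $\omega_*$. Hence
\begin{equation}\label{eq:rho}
\rho_1\le b,\qquad|\rho-\rho_0|\le2b .
\end{equation}
Write $PZ\omega_*=Ph_0$, and condition on this vector too. The restriction of $PZ$ to $\omega_*^\perp$ remains a standard Gaussian map into $V$. Apply Lemma~\ref{lem:gordon} to the set of pairs $(w,v)$, with $w$ arising from some $\theta$ and $v\in V$, such that
\[
F(aM\sigma/2+\Xi\theta+\rho_0Ph_0+v)>M .
\]
For $\zeta$ standard Gaussian in $\omega_*^\perp$, we have $\inp{\zeta}{w}=\inp{\zeta}{\Sigma^{1/2}(\theta-a\theta_*)}\le bR$, where $R=\|\Sigma^{1/2}\zeta\|$. Split $\Xi\theta=a\Xi\theta_*+\Xi(\theta-a\theta_*)$ and divide by $M$. By \eqref{eq:decomp}, we get $\Prob(T_1>M)\le2\Prob(\mathcal B)$. Here $\mathcal B$ is the event that some $\theta$ and some $e\in V$ satisfy
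\[
F(a\sigma/2+p+e)>1,\qquad
p=\frac{P(\rho_0h_0+\rho_1h)+a\Xi\theta_*}{M},\qquad
\|e\|\le\frac{b(R+\|\Xi\|)}{M}.
\]

\emph{Step 2: Apply the deterministic lemma.}
All bounds below hold with high probability, simultaneously for all $\theta$ and $e$. Gaussian concentration gives $R\le\sqrt{\tr\Sigma}+O_P(1)$, and $n^{-1/2}=o_P(M\min\{1,M\})$. Thus \eqref{eq:budget} implies
\[
\|e\|^2\le\big(1+2c_1\min\{1,M\}\big)^2\,\frac{b^2n}{2}\le(1+\eta)\frac{b^2n}{2},
\qquad\eta=\frac{\min\{1,M\}}{2C_0}.
\]
Take $\varrho=\rho/M\le1/M\le\ell_1/C_0$. On $\mathcal B$, Lemma~\ref{lem:det} provides an integer $m\le n/2$. Since $\ell_m\ge1$, the first inequality in \eqref{eq:det} gives
\begin{equation}\label{eq:lower}
[\varepsilon]_m\ge\frac{\min\{1,M\ell_m\}}{2C_0}.
\end{equation}

\emph{Step 3: Localize.}
By Lemma~\ref{lem:quant}, $\|\varepsilon\|\le O_P(n^{1/4})/M+O_P(1)\le n^{0.3}$. Hence $[\varepsilon]_m\le n^{0.3}/\sqrt m$, and \eqref{eq:lower} forces $m\le4C_0^2n^{0.6}\log n\le n^{0.7}$. The second inequality in \eqref{eq:det} then gives $b\le7n^{-0.15}$. By \eqref{eq:rho},
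\[
\|P(\rho_0h_0+\rho_1h)-\rho Ph_0\|_\infty=O_P\big(n^{-0.15}\sqrt{\log n}\big).
\]
The first part of Lemma~\ref{lem:quant} now shows that
\[
[\varepsilon]_m\le\|\varepsilon\|_\infty\le\frac{O_P(1/\sqrt{\log n})+\|\Xi\theta_*\|_\infty}{M}=o_P(1).
\]
On the other hand, $M\ell_m\ge M\sqrt{0.3\log n}\ge1$, so \eqref{eq:lower} gives $[\varepsilon]_m\ge1/(2C_0)$. These bounds are incompatible, and therefore $\Prob(\mathcal B)\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:exact}]
Here $\widetilde X=PZ\Sigma^{1/2}$, and $PZ$ is independent of $\Delta$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}M\le2/n$, so $M=\delta+O_P(n^{-1/2})$. Since $\sqrt{2\tr\Sigma/n}\le\delta$, part 1) follows from Lemma~\ref{lem:main} with $\Xi=0$.

For part 2), the projection onto $\theta_*$ is, up to a common shift, $u=M\sigma/2+\rho_*Ph_0$, with $\rho_*=\|\Sigma^{1/2}\theta_*\|\ge\sqrt{c_0}$. The identity $T_1=M$ requires $u_i^{\uparrow x}\ge u_i^{\uparrow y}$ for all $i$. For any fixed $J$, it therefore requires
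\[
\sqrt{2\log n}\,\big((h_0)^{\uparrow y}_{n+1-j}-(h_0)^{\uparrow x}_{n+1-j}\big)\le\delta\sqrt{2\log n/c_0}+o_P(1),\qquad j\le J .
\]
By the Poisson limit for normal extremes~\cite{LLR}, the left sides converge jointly to $\log(\Gamma_j/\Gamma'_j)$, where $\Gamma'$ is an independent copy of $\Gamma$. Since $\log(\Gamma_1/\Gamma_1')$ is unbounded above, the first assertion follows. If $\delta^2\log n\to0$, then $\limsup\Prob(T_1=M)\le\Prob(\Gamma_j\le\Gamma_j'\text{ for all }j\le J)$. This tends to $0$ as $J\to\infty$, because a non-degenerate symmetric random walk oscillates.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:clt}}
For $g:\R\to\R$, let $F_g(u)=n^{-1}\sum_{i=1}^{2n}\sigma_ig(u_i)$. Let $\mathcal G$ be the class of $1$-Lipschitz functions with $g(0)=0$. Then $F=\sup_{g\in\mathcal G}F_g$, and each such $F_g$ is $L$-Lipschitz with $L=\sqrt{2/n}$. For functions on $\R$, the symbols $\E g$ and $\|g\|_2$ refer to the standard normal law.

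Let $\mathsf D$ be the empirical distribution function of $h^x$ minus that of $h^y$. Then $n\E\mathsf D(t)^2=v(t):=2\Phi(t)(1-\Phi(t))$. In particular,
\begin{equation}\label{eq:oned}
\E F(h)=\E\int|\mathsf D|\le n^{-1/2}\int\sqrt v=O(n^{-1/2}).
\end{equation}

The first lemma adapts the interpolation proof of the Sudakov--Fernique inequality~\cite{Cha}.

\begin{lemma}\label{lem:interp}
Let $\mathcal G'\subset\mathcal G$, let $\mathcal S\subset\R^d\setminus\{0\}$ be compact, and let $\zeta\sim\N(0,I_d)$ be independent of $h$. Then
\[
\E\sup_{g\in\mathcal G',\,w\in\mathcal S}\|w\|F_g\big(Zw/\|w\|\big)\le\E\sup_{g\in\mathcal G',\,w\in\mathcal S}\big\{\|w\|F_g(h)+L\inp{\zeta}{w}\big\}.
\]
\end{lemma}

\begin{IEEEproof}
By separability and mollification, it suffices to treat finitely many pairs $(g_j,w_j)$ with smooth $1$-Lipschitz $g_j$. Put $\omega_j=w_j/\|w_j\|$ and
\[
u_j=\sqrt t\,Z\omega_j+\sqrt{1-t}\,h,\qquad H_j=\|w_j\|F_{g_j}(u_j)+\sqrt{1-t}\,L\inp{\zeta}{w_j}.
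\]
Let $\Psi(t)=\beta^{-1}\E\log\sum_je^{\beta H_j}$ and $\pi_j=e^{\beta H_j}/\sum_le^{\beta H_l}$. The cross-covariance of $u_j$ and $u_l$ has derivative $(\inp{\omega_j}{\omega_l}-1)I_{2n}$ in $t$. This vanishes for $j=l$, so no second derivative of $g_j$ appears in Gaussian integration by parts. We obtain
\[
\Psi'(t)=\frac\beta2\,\E\sum_{j,l}\pi_j\pi_l\Big[\big(\|w_j\|\|w_l\|-\inp{w_j}{w_l}\big)\inp{\nabla F_{g_j}(u_j)}{\nabla F_{g_l}(u_l)}-\frac{L^2}2\|w_j-w_l\|^2\Big].
\]
The gradients have norm at most $L$, and $0\le\|w_j\|\|w_l\|-\inp{w_j}{w_l}\le\|w_j-w_l\|^2/2$. Hence $\Psi(1)\le\Psi(0)$. Now let $\beta\to\infty$.
\end{IEEEproof}

\begin{lemma}\label{lem:env}
Let $\psi\ge0$ be a fixed function of at most linear growth, and fix $\epsilon\in(0,1/2]$ with $\|\psi\|_2\le\epsilon$. Let $\mathcal R$ be a class of $2$-Lipschitz functions $f$ with $|f|\le\psi$. If $d\to\infty$ and $d/n\to0$, then with high probability
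\[
\sup_{f\in\mathcal R,\ \|\omega\|=1}|F_f(Z\omega)|\le C\epsilon\sqrt{\log(1/\epsilon)}\,\sqrt{d/n},
\]
where $C$ is universal.
\end{lemma}

\begin{IEEEproof}
The function $H=\sup_{f\in\mathcal R}|F_f|$ is $2L$-Lipschitz. We bound its increments as in \cite{Sch}. For unit vectors $\omega$ and $\omega'$, the vectors $Z(\omega+\omega')$ and $Z(\omega-\omega')$ are independent. Given the first, $H(Z\omega)-H(Z\omega')$ is an odd, $2L$-Lipschitz function of the second. It is therefore sub-Gaussian with parameter $2L\|\omega-\omega'\|$. Dudley's entropy bound~\cite[Corollary~2.2.8]{VW} gives
\[
\E\sup_{\|\omega-\omega'\|\le\epsilon}|H(Z\omega)-H(Z\omega')|\le CL\epsilon\sqrt{d\log(1/\epsilon)}.
\]

For fixed $\omega$, the vector $Z\omega$ is distributed as $h$. The $i$-th Doob martingale difference of $H(h)$ is bounded in absolute value by $Y_i/n$, where $Y_i=\psi(h_i)+\E\psi$ and $\E Y_i^2\le4\epsilon^2$. If $0<t=o(n)$, dominated convergence gives $\E[Y_i^2e^{tY_i/n}]\le5\epsilon^2$ for large $n$. Using $e^x\le1+x+x^2e^{|x|}/2$ for each of the $2n$ differences, we get
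\[
\log\E e^{t(H(h)-\E H(h))}\le5\epsilon^2t^2/n .
\]
Take an $\epsilon$-net of the sphere with at most $(3/\epsilon)^d$ points, and $t=\sqrt{nd\log(3/\epsilon)}/\epsilon$. The expected maximum of $H(Z\omega)$ over the net is then at most $\E H(h)+6\epsilon\sqrt{d\log(3/\epsilon)/n}$. By \eqref{eq:oned}, $\E H(h)\le2\E F(h)=o(\sqrt{d/n})$. This proves the bound in expectation. Finally, $\sup_\omega H(Z\omega)$ is $2L$-Lipschitz in $Z$, so it is within $O_P(n^{-1/2})$ of its mean.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:clt}]
If $d/n$ is bounded away from zero, Theorem~\ref{thm:exact} gives the first assertion. Passing to subsequences, we may assume that $d/n\to0$. Then $\delta\to0$, $\delta\asymp\sqrt{d/n}$, and $M=\delta(1+o_P(1))$. Fix $\kappa\in(0,1)$ and define
\[
\mathcal G^+=\{g\in\mathcal G:\E g'\ge1-\kappa\},\qquad\mathcal G^0=\{g\in\mathcal G:|\E g'|<1-\kappa\}.
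\]
Let $T^+$ and $T^0$ be the suprema of $\|w\|F_g(Zw/\|w\|)$ over $w=\Sigma^{1/2}\theta$ with $\|\theta\|=1$, and over $g$ in the respective class. Replacing $(g,\theta)$ by $(g(-\,\cdot),-\theta)$ preserves the objective and changes the sign of $\E g'$. Hence $T_1=\max\{T^+,T^0\}$. Also $T^+\ge M$, since $\id\in\mathcal G^+$.

\emph{Step 1: Nearly linear functions gain little.}
For $g\in\mathcal G^+$, we have $F_{g-\id}(h)=\int(1-g')\mathsf D$, where $0\le1-g'\le2$ and $\int(1-g')\phi\le\kappa$. Thus
\[
\sqrt n\,F_{g-\id}(h)\le\sqrt\kappa+2\int\big(\sqrt n|\mathsf D|-\phi/\sqrt\kappa\big)_+ .
\]
The expectation of the right side is at most
\[
J(\kappa)=\sqrt\kappa+2\int\min\{\sqrt v,\ \sqrt\kappa\,v/\phi\},
\]
and $J(\kappa)\to0$ as $\kappa\to0$ by dominated convergence.

Write $F_{\id}(h)=Lz$ with $z\sim\N(0,1)$. Put $R=\|\Sigma^{1/2}\zeta\|$ and $\theta_0=\Sigma^{1/2}\zeta/R$. Then
\[
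\|w\|z+\inp{\zeta}{w}\le\|\Sigma^{1/2}\theta_0\|z+|z|\|\theta-\theta_0\|+R-\frac R2\|\theta-\theta_0\|^2\le\|\Sigma^{1/2}\theta_0\|z+R+\frac{z^2}{2R}.
\]
Here $z$ is independent of $\zeta$, the variable $LR$ has the law of $M$, and $\E R^{-1}\to0$. Since $\|w\|\le1$, Lemma~\ref{lem:interp} gives
\begin{equation}\label{eq:near}
\limsup\sqrt n\,\E(T^+-M)\le J(\kappa).
\end{equation}

\emph{Step 2: Smoothing a function that is far from linear.}
Fix $\eta\in(0,1/4)$ and put $\vartheta=\sqrt{1-\eta^2}$. Let $Ug(t)=\int g(\vartheta t+\eta y)\phi(y)\,dy$ be the Ornstein--Uhlenbeck smoothing, and set $\Lambda(g)=1-\|(Ug)'\|_2^2$. We claim that, for $g\in\mathcal G^0$,
\begin{equation}\label{eq:smooth}
\Lambda(g)\ge c_\kappa\eta,\qquad\|g-Ug\|_2^2\le\eta^2\Lambda(g),
\end{equation}
where $c_\kappa>0$ depends only on $\kappa$.

The function $\chi=U(g')$ satisfies $|\chi|\le1$, $|\chi'|\le1/\eta$, $\E\chi=\E g'$ and $(Ug)'=\vartheta\chi$. So $\Lambda(g)\ge\E(1-\chi^2)$. Let $[-t_\kappa,t_\kappa]$ have normal probability $1-\kappa/4$. If $|\chi|\ge1/2$ on this interval, then $\chi$ has constant sign there, and
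\[
\E(1-\chi^2)\ge1-\E|\chi|\ge1-|\E\chi|-\kappa/2\ge\kappa/2 .
\]
Otherwise $|\chi|\le3/4$ on a subinterval of length $\eta/4$, and $\E(1-\chi^2)\ge7\eta\phi(t_\kappa)/64$. This proves the first claim.

For the second claim, let $g_j$ be the orthonormal Hermite coefficients of $g$. Since $(1-\vartheta^j)^2\le\eta^2j(1-\vartheta^{2j})$,
\[
\|g-Ug\|_2^2=\sum_jg_j^2(1-\vartheta^j)^2\le\eta^2\big(\|g'\|_2^2-\|(Ug)'\|_2^2\big)\le\eta^2\Lambda(g).
\]

\emph{Step 3: Functions far from linear lose a constant factor.}
Choose $B$ so that $\psi_0(t)=\eta^2/2+2(|t|-B)_+$ has $\|\psi_0\|_2\le\eta^2$. By the Arzel\`a--Ascoli theorem, $\mathcal G^0$ is covered by finitely many classes $\{g\in\mathcal G^0:|g-\tilde g|\le\psi_0\}$ with $\tilde g\in\mathcal G^0$. Fix one of them, and put $f=U\tilde g$ and $\Lambda=\Lambda(\tilde g)$.

We bound the contribution of $f$ by Lemma~\ref{lem:gordon}. It replaces $Zw$ by $\|w\|h+e$, where $\|e\|\le\inp{\zeta}{w}\le R$. Since $|f''|\le1/\eta$ and $\sqrt{c_0}\le\|w\|\le1$, Taylor's formula gives
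\[
\|w\|F_f\Big(h+\frac{e}{\|w\|}\Big)\le|F_f(h)|+\frac Rn\Big(\sum_{i=1}^{2n}f'(h_i)^2\Big)^{1/2}+\frac{R^2}{2n\eta\sqrt{c_0}} .
\]
The three terms are $O_P(n^{-1/2})$, $\delta(\sqrt{1-\Lambda}+o_P(1))$ and $O_P(\delta^2)$. Hence
\[
\sup_w\|w\|F_f(Zw/\|w\|)\le\delta\big(\sqrt{1-\Lambda}+o_P(1)\big).
\]

The remainders $g-f$ are $2$-Lipschitz and bounded in absolute value by $|\tilde g-f|+\psi_0$. By \eqref{eq:smooth}, Lemma~\ref{lem:env} applies with $\epsilon=\eta\sqrt\Lambda+\eta^2$. Up to $o_P(1)$, the supremum over the class, divided by $\delta$, is therefore at most
\[
\sqrt{1-\Lambda}+C'(\eta\sqrt\Lambda+\eta^2)\sqrt{\log(1/\eta)}
\le1-\frac\Lambda4+C''\eta^2\log\frac1\eta
\le1-\frac{c_\kappa\eta}4+C''\eta^2\log\frac1\eta .
\]
The constants $C'$ and $C''$ depend only on $c_0$. For small $\eta$ the right side is less than $1$. Since there are finitely many classes, $\Prob(T^0<M)\to1$.

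\emph{Step 4: Conclusion.}
With high probability $T_1=T^+$. By \eqref{eq:near} and Markov's inequality, $\limsup\Prob(\sqrt n(T_1-M)>t)\le J(\kappa)/t$ for every $t>0$. Letting $\kappa\to0$ proves the first assertion.

In every regime, the first assertion and $\sqrt nM=O_P(\sqrt d)$ imply $n(T_1^2-M^2)=o_P(\sqrt d)$. The variable $nM^2/2$ has the law of $\zeta\trans\Sigma\zeta$, and the eigenvalues of $\Sigma$ lie in $[c_0,1]$. Lyapunov's central limit theorem gives the second assertion.
\end{IEEEproof}

\subsection{Proofs of the Results on Power}
\begin{IEEEproof}[Proof of Corollary~\ref{cor:mean}]
Theorem~\ref{thm:clt} gives
\begin{equation}\label{eq:gamma1}
\big(n\gamma_1^2/2-d\big)/\sqrt{2d}\to z_\alpha .
\end{equation}
Under the alternative, $nM^2/2$ is noncentral $\chi^2_d$ with parameter $n\|\xi\|^2/2$. So $(nM^2/2-d)/\sqrt{2d}$ converges to $\N(s/(2\sqrt2),1)$. Since $T_1\ge M$, the lower limit of the power is at least the stated value.

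An invariant test has the same power when the two means are $-\xi/2$ and $\xi/2$, with the direction of $\xi$ drawn uniformly. The likelihood ratio of this mixture to the standard null is proportional to the spherical average of $\exp(-n\inp{\xi}{\Delta}/2)$, which is nondecreasing in $M$. By the Neyman--Pearson lemma, no invariant test of level $\alpha$ is more powerful than the level-$\alpha$ test based on $M$. The power of the latter tends to the stated value. This proves both claims.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:spike}]
Put $D=d/n\ge1$. Write $\Pi=QQ\trans$ with $Q\trans Q=I_r$. We represent the data as
\[
X=Z+\sqrt\lambda\begin{pmatrix}0\\B\end{pmatrix}Q\trans,
\]
where $B\in\R^{n\times r}$ is an independent standard Gaussian matrix. In Steps 1--3 we rotate so that $\Pi$ projects onto the first $r$ coordinates.

\emph{Step 1: The test with $k=1$ misses small spikes.}
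Take $c=c_1^2/4$ and $\lambda\le cD$. Then $\lambda=o(\sqrt d)$. Since $nM^2/2$ is distributed as $\chi^2_{d-r}+(1+\lambda/2)\chi^2_r$,
\begin{equation}\label{eq:Mspike}
\big(nM^2/2-d\big)/\sqrt{2d}\Longrightarrow\N(0,1).
\end{equation}
In particular, $M=\sqrt{2D}(1+o_P(1))$.

Let $\Xi=P(X-Z)$. Then $\widetilde X=PZ+\Xi$, and $(\Delta,\Xi)$ is independent of $PZ$. We have $\|\Xi\|\le\sqrt{\lambda n}(1+o_P(1))\le(c_1/2+o_P(1))\sqrt d$, which gives \eqref{eq:budget}. Moreover,
\[
\|Q\trans\theta_*\|=O_P\big(\sqrt{(1+\lambda)/n}\big)/M=O_P(n^{-1/2}).
\]
Hence $\|\Xi\theta_*\|=O_P(\sqrt\lambda)=O_P(M)$ and $\|\Xi\theta_*\|_\infty=O_P(\sqrt{\lambda\log n/n})=o_P(M)$. Lemma~\ref{lem:main} gives $T_1=M$ with high probability. By \eqref{eq:gamma1} and \eqref{eq:Mspike}, the power tends to $\alpha$.

\emph{Step 2: The thresholds, and large spikes.}
Use the product coupling, the inequality $-2\inp{p}{p'}\le\|p-p'\|^2/2$, and $M=\|X\trans\sigma\|/n$. These give
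\[
T_k^2\le\max_A\frac1{n^2}\sum_{i,j}\|A\trans(x_i-y_j)\|^2\le\frac{k\|X\|^2}{n}+\frac{M^2}2\le\frac{(k+1)\|X\|^2}{n}.
\]
Under $H_0$, we have $\|X\|\le\sqrt d+\sqrt{2n}+O_P(1)$ by \cite[Corollary~7.3.3]{Ver}. So, for fixed $k\ge1$ and large $n$,
\begin{equation}\label{eq:gammak}
\gamma_k\le\sqrt{k+1}\,(\sqrt D+2)\le3\sqrt{(k+1)D}.
\end{equation}
Under the alternative, the absolute value of the first coordinate is an admissible test function. It gives
\[
T_k\ge T_1\ge\sqrt{2/\pi}\,\big((1+o_P(1))\sqrt{1+\lambda}-1\big).
\]
The power therefore tends to $1$ when $\lambda\ge100(k+1)D$. The case $k=1$ completes part 1).

\emph{Step 3: A lower bound for $k\ge2$.}
By Step 2, we may assume that $\lambda\le100(k+1)D$. Put $s_{0j}=1$. For $1\le l<k$, let $s_{lj}$ be the sign of the $l$-th coordinate of $y_j$, and let $v_l$ be the variance of that coordinate. Thus $v_1=1+\lambda$. Define
\[
b_l=\frac1n\sum_{j=1}^ns_{lj}(y_j-\bar x),\qquad0\le l<k .
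\]
On the first $\max\{k,r\}$ coordinates, up to errors $O_P(\sqrt{D/n})$, the vector $b_0$ is zero and $b_l$ is $\sqrt{2v_l/\pi}$ times the $l$-th basis vector. Given these coordinates of the data, the remaining rows of the matrix $(b_0,\dots,b_{k-1})$ are i.i.d. centered Gaussian vectors. Their covariance is $n^{-1}\big(\operatorname{diag}(2,1,\dots,1)+O_P(n^{-1/2})\big)$. As $d\ge n$, the Gram matrix of the $b_l$ is
\[
\operatorname{diag}\big(2D,\ D+2v_1/\pi,\ \dots,\ D+2v_{k-1}/\pi\big)+O_P(D/\sqrt n).
\]
Let $A=(a_0,\dots,a_{k-1})$ be their Gram--Schmidt orthonormalization. Then $\inp{a_l}{b_l}$ equals the square root of the corresponding diagonal entry, up to an error $O_P(\sqrt{D/n})=o_P(1)$.

Apply Kantorovich duality with the function $u\mapsto\|u-A\trans\bar x\|$:
\[
T_k\ge\frac1n\sum_j\|A\trans(y_j-\bar x)\|-\frac1n\sum_i\|A\trans(x_i-\bar x)\|.
\]
The matrix $A$ is independent of the residuals $x_i-\bar x$, so the second average is at most $\sqrt k+o_P(1)$. In the first average, bound the $j$-th norm below by the inner product with the unit vector $(\sqrt2,s_{1j},\dots,s_{k-1,j})/\sqrt{k+1}$. This average is then at least $(\sqrt2\inp{a_0}{b_0}+\sum_{l\ge1}\inp{a_l}{b_l})/\sqrt{k+1}$. Consequently,
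\[
T_k\ge\sqrt{(k+1)D}+\frac{\sqrt{D+2\lambda/\pi}-\sqrt D}{\sqrt{k+1}}-\sqrt k-o_P(1).
\]
This also holds for $\lambda=0$. If $\lambda\ge40(k+1)^2\sqrt D$, then $\sqrt{D+2\lambda/\pi}\ge\sqrt D+4(k+1)$. Hence $T_k\ge\sqrt{k+1}\,(\sqrt D+3)-o_P(1)$, and part 2) follows from \eqref{eq:gammak}.

\emph{Step 4: No invariant test detects smaller spikes.}
We use the standard second-moment method. The power of an invariant test does not change if $Q$ is drawn uniformly among $r$-frames. Conditioning on $\mathcal E=\{\|B\|^2\le2n\}$ changes it by $o(1)$. The likelihood ratio of the resulting mixture to the null has second moment
\[
\E\exp\big(\lambda\inp{BQ\trans}{B'(Q')\trans}\big)=\E\exp\big(\lambda\inp{Q}{Q'(B')\trans B}\big).
\]
Here $(B',Q')$ is an independent copy of the conditioned pair, and the inner product is the Frobenius one.

Each column of $Q$ is uniform on the sphere, hence sub-Gaussian with variance proxy $1/d$. By H\"older's inequality over the $r$ columns, the expectation over $Q$ is at most $\exp(r\lambda^2\|(B')\trans B\|_F^2/(2d))$. Drop the conditioning on $B'$, at the cost of a factor $\Prob(\mathcal E)^{-1}$. Given $B\in\mathcal E$, the variable $\|(B')\trans B\|_F^2$ is then stochastically dominated by $2n\chi^2_{r^2}$. The second moment is thus at most
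\[
\Prob(\mathcal E)^{-1}\big(1-2r\lambda^2n/d\big)^{-r^2/2}\to1 .
\]
So the total variation distance between the mixture and the null tends to zero, which proves part 3).
\end{IEEEproof}

\end{document}
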